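\documentclass{siamltex}
\usepackage{amsmath,amssymb}
\newtheorem{remark}{Remark}[section]

\begin{document}
\title{Sharp error estimates and loss of pathway convergence for high-index saddle dynamics at spiral eigenvalue crossings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Euler discretization of index-$k$ saddle dynamics is first-order accurate in the step size $\tau$ when the relaxation parameter $\gamma$ of the directions is fixed. In computations the directions are often relaxed quickly or replaced by exact eigenvectors. The pathway can then be captured by the set where the $k$-th and $(k+1)$-th Hessian eigenvalues coincide. We analyze pathways that spiral into this set. While the set attracts, the numerical solutions converge to a sliding motion. The error has exact order $\tau\log(1/\tau)$ for exact eigenvectors, and exact order $\gamma^{-1/2}$ for relaxed directions under a stability restriction on $\tau\gamma$. If the attraction is lost transversally, there is no limit: under every continuous refinement of the parameters, the numerical pathway runs infinitely often around a circle of distinct continuations. Consequently, for every dimension $N\geq3$, index $1\leq k\leq N-1$ and $m\geq2$, there is an open set of smooth energies for which one fixed downward search ends at each of $m$ different saddle points for arbitrarily fine parameters. For these energies, the solution landscape computed with exact eigenvectors or with $\gamma\to\infty$ does not stabilize.
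\end{abstract}

\section{Introduction}
The saddle points of an energy describe how its stable states are connected. The dimer method \cite{HJ} and the gentlest ascent dynamics \cite{EZ} locate index-1 saddle points by reversing the force along the softest mode of the Hessian. The high-index saddle dynamics (HiSD) \cite{YZZ} reverses it along the $k$ softest modes in order to reach Morse index $k$. A principal use of HiSD is the construction of the solution landscape \cite{YinPRL}, a directed graph whose edges record which saddle point is reached by a search launched from a given parent. Each edge is the outcome of an entire trajectory, so its reliability depends on the behavior of that trajectory as the numerical parameters are refined.

Much of the available analysis is local. Convergence rates of the discrete iteration with exact or approximate eigenvectors were obtained in \cite{Luo}, and the asymptotic stability of several continuous formulations was proved in \cite{SZZZ}. Both works concern a neighborhood of the target in which the $k$-th and $(k+1)$-th eigenvalues are separated. Nonlocal convergence was established in \cite{Su} for a modified dynamics. The convergence of the pathway itself was taken up by Zhang, Zhang and Zheng \cite{ZZZ}, with the accuracy of the solution landscape as motivation. They proved an $O(\tau)$ error estimate for the Euler scheme with orthonormalization, for a fixed relaxation parameter $\gamma$.

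Implementations often call an eigensolver at every step \cite{Luo,Su}, or move the directions with a step that is chosen independently of $\tau$. These choices correspond to $\gamma=\infty$ and $\gamma\sim1/\tau$, which the estimate in \cite{ZZZ} does not cover. The limiting vector field is discontinuous where the two eigenvalues cross. Although crossings have codimension two, they cannot be dismissed as exceptional. Levitt and Ortner \cite{LO} showed for $k=1$ that a crossing point can attract trajectories in finite time, and that the gentlest ascent dynamics can circle it at a distance of order $\gamma^{-1/2}$. Their examples explain how a search may fail to find a saddle point. They leave open whether the computed pathway has a limit, and whether a successful search returns the same saddle point for all sufficiently fine parameters.

We show that both answers can be negative, in a way that survives perturbation of the energy. We consider the exact-eigenvector scheme as $\tau\to0$, and the scheme of \cite{ZZZ} and HiSD itself as $\gamma\to\infty$. For a pathway captured by \emph{spiral} crossings, which are defined in Section 2, we prove the following.
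\begin{itemize}
\item While the crossings attract, all three methods converge to one sliding pathway. The error is bounded above and below by multiples of $\tau\log(1/\tau)$ for exact eigenvectors, and of $\gamma^{-1/2}$ otherwise (Theorem \ref{thmerr}).
\item After a transversal loss of attraction, none of them converges. The limits form exactly a circle of pathways. A continuous refinement goes around it at least $c/\tau$, respectively $c\sqrt\gamma$, times (Theorem \ref{thmcircle}).
\item For $N\geq3$ and $1\leq k\leq N-1$, there is an open set of energies for which a downward search cycles in this way through any prescribed number of nondegenerate index-$k$ saddle points (Theorem \ref{thmland}).
\end{itemize}

Several ideas come from nonsmooth dynamics. The sliding motion is that of Filippov \cite{Fil}. Sliding on isolated discontinuity sets of codimension two, and its study in polar coordinates, appear in \cite{AS,CKH}. Spiral exits from the intersection of two switching surfaces were explored numerically in \cite{DE}. The loss of a phase at a singular point is known for two-folds \cite{SJ} and for isolated non-Lipschitz points \cite{DM}.

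The main difficulty here is that the schemes are not consistent with the limiting equation near a crossing, where the directions either turn by a finite angle in each step or lag behind the eigenvectors. We construct a distance to the crossings that is always convex, and use its supporting linear functions to obtain an inequality that holds without consistency. This inequality forces every scheme to leave the crossings at the same limiting time. A count of rotations then shows that the phase at departure cannot settle.

Section 2 introduces the schemes and the assumptions, and Section 3 analyzes the limiting dynamics. Sections 4 and 5 treat the schemes before and after the loss of attraction. Section 6 applies the results to solution landscapes, and Section 7 concludes.

\section{Formulation of saddle dynamics at eigenvalue crossings}
Let $E\in C^\infty(\mathbb R^N)$, $F=-\nabla E$, $H=\nabla^2E$ and $1\leq k\leq N-1$. As in \cite{ZZZ}, we take $H$ to be Lipschitz with $\|H\|\leq L$. The pathways studied below stay in a fixed ball, so other smooth energies are covered by a cutoff outside that ball. With time scaled so that the position has unit relaxation parameter, HiSD is
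\begin{equation}\label{hisd}
\left\{\begin{aligned}
\dot x&=\Big(I-2\sum_{j=1}^kv_jv_j^\top\Big)F(x),\\
\dot v_i&=-\gamma\Big(I-v_iv_i^\top-2\sum_{j<i}v_jv_j^\top\Big)H(x)v_i,\quad1\leq i\leq k.
\end{aligned}\right.
\end{equation}
Put $t_n=n\tau$ and $\eta=\tau\gamma$. The Euler scheme of \cite{ZZZ} is
\begin{equation}\label{euler}
\left\{\begin{aligned}
x_{n+1}&=x_n+\tau\Big(I-2\sum_{j=1}^kv_{j,n}v_{j,n}^\top\Big)F(x_n),\\
\tilde v_{i,n+1}&=v_{i,n}-\eta\Big(I-v_{i,n}v_{i,n}^\top-2\sum_{j<i}v_{j,n}v_{j,n}^\top\Big)H(x_n)v_{i,n},
\end{aligned}\right.
\end{equation}
where $\{v_{i,n+1}\}$ is the Gram--Schmidt orthonormalization of $\{\tilde v_{i,n+1}\}$. We always impose the stability restriction $\eta\leq1/(4L)$.

Let $\lambda_1\leq\dots\leq\lambda_N$ be the eigenvalues of $H$, with orthonormal eigenvectors $\hat v_i$, and set $\lambda_{N+1}=\infty$ and $P=\sum_{i\leq k}\hat v_i\hat v_i^\top$. The idealized dynamics and the exact-eigenvector scheme are
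\begin{align}
\dot x&=(I-2P(x))F(x),\label{ideal}\\
x_{n+1}&=x_n+\tau(I-2P(x_n))F(x_n).\label{exact}
\end{align}
All methods start from a point $x_0$, with initial directions $\hat v_i(x_0)$. We write
$$\varepsilon=\tau\ \text{ for (\ref{exact})},\qquad\varepsilon=1/\gamma\ \text{ for (\ref{hisd}) and (\ref{euler})},$$
so that $\tau=O(\varepsilon)$. The positive constants $c$ and $Q$, and those implied by $O(\cdot)$ and $\asymp$, are independent of $\tau$, $\gamma$ and $n$. The following result transfers estimates that are uniform in $\tau$ from (\ref{euler}) to (\ref{hisd}).

\begin{lemma}[{\cite[Sections 3 and 4]{ZZZ}}]\label{lemzzz}
For fixed $\gamma$ and $T$, the solution $(x_n,v_{1,n},\dots,v_{k,n})$ of (\ref{euler}) converges to that of (\ref{hisd}) as $\tau\to0$, uniformly for $t_n\leq T$.
\end{lemma}

We call a point \emph{regular} if $\lambda_1<\dots<\lambda_{k+1}$, and a \emph{crossing} if $\lambda_1<\dots<\lambda_k=\lambda_{k+1}<\lambda_{k+2}$. Near a crossing, the plane spanned by $\hat v_k$ and $\hat v_{k+1}$ has a smooth orthonormal basis $a_1(x),a_2(x)$. In this basis $H$ acts as
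$$\frac{\lambda_k+\lambda_{k+1}}2I-Z(z),\qquad Z(z)=\begin{pmatrix}z_1&z_2\\z_2&-z_1\end{pmatrix},$$
where $z(x)\in\mathbb R^2$ is smooth. The crossings form the set $\Sigma=\{z=0\}$. Write
$$z=ru_\theta,\qquad u_\theta=(\cos\theta,\sin\theta),\qquad u_\theta^\perp=(-\sin\theta,\cos\theta).$$
For $r>0$ we have $\hat v_k=\pm(\cos\frac\theta2\,a_1+\sin\frac\theta2\,a_2)$.

For $u\in\mathbb R^2$, let $P(x,u)$ act as the identity on $\hat v_1,\dots,\hat v_{k-1}$, as $(I+Z(u))/2$ on the plane, and as zero on the other eigenvectors. Define
$$b(x,u)=(I-2P(x,u))F(x).$$
This function is smooth in $x$ and affine in $u$, and (\ref{ideal}) reads $\dot x=b(x,u_\theta)$ off $\Sigma$. For $x\in\Sigma$, put
$$w(x,u)=Dz(x)b(x,u),\qquad\rho=u_\theta\cdot w(x,u_\theta),\qquad\omega=u_\theta^\perp\cdot w(x,u_\theta).$$
We call $x$ a \emph{spiral crossing} if $\omega\neq0$ for all $\theta$, and we then orient the basis so that $\omega>0$.

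At a spiral crossing, the curve $\theta\mapsto w(x,u_\theta)$ winds once around the origin. Hence $w=M(u-u_*)$ with $M$ invertible and $\|u_*\|<1$. In particular, $\Sigma$ is locally a manifold of codimension two. On it we define the \emph{sliding field} and the \emph{radial rate}
\begin{equation}\label{fs}
f(x)=b(x,u_*(x)),\qquad s(x)=\frac1{2\pi}\int_0^{2\pi}\frac\rho\omega\,d\theta.
\end{equation}
The vector $f$ is the only velocity $b(x,u)$ tangent to $\Sigma$. Neither $f$ nor $s$ depends on the choice of the oriented basis.

\medskip\noindent\textbf{Assumption A.} There are times $0<T_c<T_r$ with the following properties. The solution $X$ of (\ref{ideal}) with $X(0)=x_0$ consists of regular points on $[0,T_c)$ and reaches a spiral crossing at time $T_c$. Its continuation by $\dot X=f(X)$ on $[T_c,T_r]$ is an embedded arc of spiral crossings, and $s(X(t))<0$ for $T_c\leq t<T_r$.

\medskip\noindent\textbf{Assumption B.} In addition, $s(X(T_r))=0$ and $\kappa:=\frac d{dt}s(X(t))|_{t=T_r}>0$.

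\medskip We call $T_c$ the capture time and, under Assumption B, $T_r$ the release time.

\begin{remark}\rm
Assumptions A and B together are an open condition on $(E,x_0)$ by Lemma \ref{lemopen}. They hold for the quartic energy (\ref{quartic}), for every $N\geq3$ and $1\leq k\leq N-1$. In the plane, spiral crossings are isolated and no sliding takes place.
\end{remark}

\section{Analysis of the idealized dynamics}
\subsection{A normal form}
We first find a radius and an angle that evolve uniformly to leading order. Functions on $\Sigma$ are regarded as functions of the coordinate $y$ below.

\begin{lemma}\label{lemnf}
A compact embedded arc of spiral crossings has a neighborhood $U$ with smooth coordinates $(z,y)$, $y\in\mathbb R^{N-2}$, and smooth functions $h(\theta,y)>0$ and $\psi(\theta,y)$, for which the following statements hold. Here $h$ and $\psi-\theta$ are $2\pi$-periodic, $\psi_\theta>0$, $R=rh$ and $\xi=(R,y)$.

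(a) $Dy(x)b(x,u)=f(y)+O(r)$ for $\|u\|\leq1$.

(b) On $U\setminus\Sigma$, equation (\ref{ideal}) takes the form
\begin{equation}\label{nf}
\dot\xi=(s(y),f(y))+R\,D(\xi,\psi),\qquad\dot\psi=\frac1R+B(\xi,\psi),
\end{equation}
where $B$ and $D$ are periodic in $\psi$ and smooth up to $R=0$.

(c) The vector $p(\theta,y):=\nabla_zR=hu_\theta+h_\theta u_\theta^\perp$ satisfies
\begin{equation}\label{convex}
p\cdot w(y,u_\theta)=s(y),\qquad p_\theta=(h+h_{\theta\theta})u_\theta^\perp,\qquad h+h_{\theta\theta}>0.
\end{equation}
\end{lemma}
\begin{proof}
Take any coordinates $(z,\tilde y)$ along the arc. On $\Sigma$ we have $D\tilde y\,b=f+C(u-u_*)$ for a matrix $C(\tilde y)$. Thus $y=\tilde y-CM^{-1}z$ satisfies (a). Define
$$h(\theta)=\frac s{1-e^{-2\pi s}}\int_{\theta-2\pi}^\theta\exp\Big(-\int_\sigma^\theta\frac\rho\omega\Big)\frac{d\sigma}{\omega(\sigma)},\qquad\psi(\theta)=\int_0^\theta\frac{d\sigma}{\omega h},$$
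where the prefactor equals $1/(2\pi)$ at $s=0$. Then $h$ is smooth, positive and periodic, and
$$\omega h_\theta+\rho h=s.$$
This is the first identity in (\ref{convex}). If $s\neq0$, dividing it by $\omega h$ and integrating gives $\psi(2\pi)=2\pi$. The case $s=0$ follows on replacing $\rho$ by $\rho+\varsigma\omega$ and letting $\varsigma\to0$. Equation (\ref{ideal}) gives
$$\dot r=\rho+O(r),\qquad\dot\theta=\omega/r+O(1),\qquad\dot y=f+O(r),$$
with remainders smooth in $(r,\theta,y)$. The chain rule now gives (b).

The formula for $p_\theta$ follows by differentiation, so only the last inequality in (\ref{convex}) remains. Put $g(\theta)=p\cdot Mu_\theta^\perp$. Differentiating $p\cdot w=s$ yields $(h+h_{\theta\theta})\omega=-g$. At a zero of $g$ we therefore have $p_\theta=0$, and
$$g_\theta=-p\cdot Mu_\theta,\qquad s=p\cdot M(u_\theta-u_*)=(1-u_*\cdot u_\theta)\,p\cdot Mu_\theta.$$
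If $s=0$, then $p$ is orthogonal to both $Mu_\theta$ and $Mu_\theta^\perp$, which contradicts $p\cdot u_\theta=h>0$. If $s\neq0$, then $g_\theta$ has the strict sign of $-s$ at every zero, so the periodic function $g$ can have no zeros. Hence $h+h_{\theta\theta}$ never vanishes, and it is positive because its mean is positive.
\end{proof}

Part (c) says that $R$ is convex in $z$. We will use this in the form
\begin{equation}\label{support}
\partial_\varphi\big(p(\varphi,y)\cdot z\big)=(h+h_{\theta\theta})(\varphi,y)\,r\sin(\theta-\varphi),\qquad\max_\varphi p(\varphi,y)\cdot z=R.
\end{equation}

\subsection{Continuations beyond the release time}
\begin{lemma}\label{lemcircle}
Suppose Assumptions A and B hold, and let $T=T_r+\delta$ with $\delta>0$ small. The solutions of (\ref{ideal}) on $(T_r,T]$ that lie in $U\setminus\Sigma$ and tend to $X(T_r)$ as $t\downarrow T_r$ form a family $X_\Theta$, $\Theta\in\mathbb R/2\pi\mathbb Z$. Extend them by $X$ on $[0,T_r]$. Then $\Theta\mapsto X_\Theta$ is a continuous injection into $C([0,T];\mathbb R^N)$, and $\theta(X_\Theta(T))$ has a continuous real lift of the form $\Theta+O(1)$.
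\end{lemma}
\begin{proof}
Measure time from $T_r$. Let $\bar D(y)$ be the mean of $D(0,y,\cdot)$. Let $D_1(y,\psi)$ be the periodic solution with mean zero of
$$(\partial_\psi+2s)D_1=D(0,y,\psi)-\bar D(y),$$
which is smooth by Fourier series. The substitution $\tilde\xi=(\tilde R,\tilde y)=\xi-R^2D_1$ turns (\ref{nf}) into
$$\dot{\tilde\xi}=G(\tilde\xi)+\tilde R^2\tilde D(\tilde\xi,\psi),\qquad\dot\psi=\frac1{\tilde R}+\tilde B(\tilde\xi,\psi).$$
Here $G(R,y)=(s(y),f(y))+R\bar D(y)$, and $\tilde B,\tilde D$ are smooth.

Let $\bar\xi=(\bar R,\bar y)$ solve $\dot{\bar\xi}=G(\bar\xi)$ from the release point. Assumption B gives $\bar R=\kappa t^2/2+O(t^3)$. We write
$$\tilde\xi=\bar\xi+t^4\chi(t),\qquad\psi=\vartheta(t)-\int_t^\delta\frac{d\sigma}{\bar R(\sigma)}$$
and consider the equations
\begin{equation}\label{fix}
\begin{aligned}
\chi(t)&=t^{-4}\int_0^t\big(G(\tilde\xi)-G(\bar\xi)+\tilde R^2\tilde D\big)\,d\sigma,\\
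\vartheta(t)&=\Theta+\int_0^t\big(\tilde R^{-1}-\bar R^{-1}+\tilde B\big)\,d\sigma
\end{aligned}
\end{equation}
for bounded continuous $(\chi,\vartheta)$ on $(0,\delta]$ with $\|\chi\|_\infty\leq1$. On this set $\tilde R\asymp\sigma^2$. The first integrand and its Lipschitz constant in $(\chi,\vartheta)$ are $O(\sigma^4)$. The second integrand and its Lipschitz constant are $O(1)$. For small $\delta$, the right-hand side therefore maps the set into itself and is a contraction with constant $Q\delta$. Its fixed point depends continuously on $\Theta$ and defines $X_\Theta$.

Conversely, any solution as in the statement has $R=O(t)$ and $s=O(t)$, and hence $R=O(t^2)$ by (\ref{nf}). The Gronwall inequality gives $\tilde\xi-\bar\xi=O(t^5)$, so $\|\chi\|_\infty\leq1$. Then $\dot\vartheta$ is bounded, and (\ref{fix}) holds with $\Theta=\vartheta(0+)$. This also shows that the solution determines $\Theta$ modulo $2\pi$. Finally, $\psi(\delta)=\Theta+O(\delta)$ and $\psi-\theta$ is bounded.
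\end{proof}

\begin{lemma}\label{lemopen}
Assumptions A and B together persist under small perturbations of $x_0$ and $C^\infty$-small perturbations of $E$. The number $\delta$ can be kept fixed, and $X_\Theta(T_r+\delta)$ varies continuously.
\end{lemma}
\begin{proof}
The objects in Lemma \ref{lemnf} can be chosen to depend continuously on $E$. The perturbed solution is close to $X$ until shortly before $T_c$. After that, $\dot R\leq-c$ forces its capture near $X(T_c)$. The sliding trajectory varies continuously, and the first zero of $s$ on it persists because it is simple.

For fixed $(\chi,\vartheta)$, the right-hand side of (\ref{fix}) differs from $(0,\Theta)$ by $O(t)$. By dominated convergence it depends continuously on the data, uniformly on compact subsets of $(0,\delta]$. It therefore depends continuously on the data in the supremum norm, and so does the fixed point.
\end{proof}

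\section{Numerical analysis before the release time}
In this section Assumption A holds, $U$ is a sufficiently thin neighborhood of the sliding arc, and $\varepsilon$ is sufficiently small.

\subsection{Auxiliary estimates}
We begin by reducing the directions in (\ref{euler}) to a single angle. Let $K$ be either a compact set of regular points, in which case we put $l=k$, or the closure of $U$, in which case we put $l=k+1$. For $i<k$, let $\zeta_{i,n}$ be the distance from $v_{i,n}$ to the span of $\hat v_i(x_n)$. Let $\zeta_{k,n}$ be the distance from $v_{k,n}$ to the span of $\hat v_k(x_n),\dots,\hat v_l(x_n)$.

\begin{lemma}\label{lemtrack}
Suppose that $\zeta_{i,n_0}=O(\varepsilon)$ for $i<k$ and that $\zeta_{k,n_0}$ is below a small constant depending on $K$. For $n\geq n_0$, as long as the iterates of (\ref{euler}) stay in $K$,
$$\zeta_{i,n}=O(\varepsilon)\quad(i<k),\qquad\zeta_{k,n}\leq\zeta_{k,n_0}+O(\varepsilon).$$
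Moreover, with $H=H(x_n)$ and $S_i=I-\eta\big(H-(v_{i,n}^\top Hv_{i,n})I\big)$,
\begin{equation}\label{power}
v_{i,n+1}=\frac{S_iv_{i,n}}{\|S_iv_{i,n}\|}+O(\tau),\qquad1\leq i\leq k.
\end{equation}
\end{lemma}
\begin{proof}
We use induction on $i$ and the identity $\eta\varepsilon=\tau$. For $j<i$, the induction hypothesis gives $(H-\lambda_jI)v_{j,n}=O(\varepsilon)$. Hence $v_{j,n}^\top Hv_{i,n}=O(\varepsilon)$ and $v_{j,n+1}=v_{j,n}+O(\tau)$. It follows that
$$\tilde v_{i,n+1}=S_iv_{i,n}+O(\tau),\qquad\tilde v_{i,n+1}^\top v_{j,n+1}=O(\tau).$$
Since $S_iv_{i,n}-v_{i,n}$ is orthogonal to $v_{i,n}$, we have $\|S_iv_{i,n}\|\geq1$, and (\ref{power}) follows.

The components of $v_{i,n}$ along $\hat v_j$, $j<i$, are $O(\varepsilon)$ by orthogonality. Let $\pi_n$ be its component along the eigenvectors with $j>i$ if $i<k$, or with $j>l$ if $i=k$. While $\pi_n$ is small, the eigenvalues of $S_i$ on these eigenvectors lie in $[1/2,1-c\eta]$. Their span moves by $O(\tau)$ in one step, so
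$$\|\pi_{n+1}\|\leq(1-c\eta)\|\pi_n\|+Q\tau.$$
Thus $\|\pi_n\|\leq\max\{\|\pi_{n_0}\|,Q\varepsilon\}$, which completes the induction.
\end{proof}

\begin{corollary}\label{correg}
In a compact set of regular points, under the hypotheses of Lemma \ref{lemtrack}, the scheme (\ref{euler}) satisfies
\begin{equation}\label{regstep}
x_{n+1}=x_n+\tau(I-2P(x_n))F(x_n)+O\big(\tau(\varepsilon+\zeta_{k,n_0})\|F(x_n)\|\big).
\end{equation}
For each $T_1<T_c$, both schemes satisfy $\|x_n-X(t_n)\|\leq Q\varepsilon$ for $t_n\leq T_1$.
\end{corollary}
\begin{proof}
The first claim follows from Lemma \ref{lemtrack}. The second follows from the discrete Gronwall inequality, since $P$ is smooth near $X([0,T_1])$.
\end{proof}

Fix $T_0<T_1<T_c$ with $X([T_0,T_r])\subset U$. For $x_n\in U$, we denote its coordinates by $z_n,y_n,r_n,\theta_n$ and so on. For (\ref{exact}), put $\varphi_n=\theta_n$. For (\ref{euler}), choose $\varphi_n$ so that the projection of $v_{k,n}$ onto the span of $a_1,a_2$ is parallel to $\cos\frac{\varphi_n}2a_1+\sin\frac{\varphi_n}2a_2$. Lemmas \ref{lemnf}(a) and \ref{lemtrack} give, for both schemes,
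\begin{equation}\label{step}
\begin{aligned}
x_{n+1}&=x_n+\tau b(x_n,u_{\varphi_n})+O(\tau\varepsilon),\\
z_{n+1}&=z_n+\tau w(y_n,u_{\varphi_n})+O(\tau(r_n+\varepsilon)),\\
y_{n+1}&=y_n+\tau f(y_n)+O(\tau(r_n+\varepsilon)).
\end{aligned}
\end{equation}
Let $\alpha_n\in(-\pi,\pi]$ be the lag $\theta_n-\varphi_n$ modulo $2\pi$, and define
$$q_n=r_n\sin\alpha_n,\qquad\ell_n=p(\varphi_n,y_n)\cdot z_n.$$
For (\ref{euler}), also put $\Delta_n=2\arctan(\eta q_n)$. The next lemma holds however close the iterates come to $\Sigma$.

\begin{lemma}\label{lemkey}
For $t_n\geq T_1$, as long as the iterates stay in $U$, we have $z_n\neq0$ and the following statements, for suitable real values of the angles $\varphi_n$.

(a) For (\ref{exact}), $0<\varphi_{n+1}-\varphi_n<\pi$ and $r_{n+1}\sin(\varphi_{n+1}-\varphi_n)\geq c\tau$.

(b) For (\ref{euler}), $\varphi_{n+1}-\varphi_n=\Delta_n+O(\tau)$, $0\leq\alpha_n\leq\pi-c$, and
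\begin{equation}\label{lag}
\alpha_{n+1}\leq(1-c\eta r_n)\alpha_n+Q\tau/r_n,\qquad q_{n+1}\geq q_n-r_n\Delta_n+c\tau.
\end{equation}

(c) For both schemes,
\begin{equation}\label{escape}
\ell_{n+1}\geq\ell_n+\tau s(y_n)-Q\tau(r_n+\varepsilon).
\end{equation}
\end{lemma}
\begin{proof}
For (\ref{exact}), relation (\ref{step}) gives
$$u_{\theta_n}^\perp\cdot z_{n+1}=\tau\big(\omega+O(r_n+\varepsilon)\big)\geq c\tau,$$
which proves (a). By (\ref{support}), $\ell_{n+1}=R_{n+1}\geq p(\varphi_n,y_{n+1})\cdot z_{n+1}$. Inserting (\ref{step}) and $p\cdot w=s$ proves (c) for this scheme.

Now consider (\ref{euler}). Let $v=\cos\frac{\varphi_n}2a_1+\sin\frac{\varphi_n}2a_2$, and let $v^\perp$ be its rotation by $\pi/2$ in the plane. A direct computation gives $-(H-(v^\top Hv)I)v=q_nv^\perp$. Projecting (\ref{power}) onto the plane therefore yields $\varphi_{n+1}=\varphi_n+\Delta_n+O(\tau)$.

Let $W_n=r_nu_{\alpha_n}$, which is $z_n$ rotated by $-\varphi_n$. Since $\Delta_n=O(r_n)$, relation (\ref{step}) becomes
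\begin{equation}\label{W}
W_{n+1}=r_nu_{\alpha_n-\Delta_n}+\tau\big[(\rho,\omega)(y_n,\varphi_n)+O(r_n+\varepsilon)\big].
\end{equation}
Choose $c_0>0$ so that all vectors $(\rho,\omega)$ lie in a compact subset of the interior of the convex cone $\mathcal C$ of polar angles $[0,\pi-c_0]$. For thin $U$, the bracket in (\ref{W}) lies in $\mathcal C$ and has second component at least $c$. Since $r_n\leq L$, the number $\Delta_n$ lies between $0$ and $\alpha_n/2$. Thus $W_n\in\mathcal C$ implies $W_{n+1}\in\mathcal C\setminus\{0\}$.

On $[T_0,T_1]$ we have $\alpha_n=O(\varepsilon)$, and (\ref{W}) gives $q_{n+1}\geq q_n+c\tau$ whenever $q_n<0$. Hence $W_n$ enters $\mathcal C$ before time $T_1$. In $\mathcal C$ we have $\Delta_n\geq c\eta r_n\alpha_n$. Taking the polar angle and the second component in (\ref{W}) proves (\ref{lag}). Finally,
$$\ell_{n+1}=p(\varphi_n+\Delta_n,y_n)\cdot z_n+\tau s(y_n)+O(\tau(r_n+\varepsilon)).$$
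The first term is at least $\ell_n$ by (\ref{support}), because $0\leq\Delta_n\leq\alpha_n<\pi$.
\end{proof}

We normalize the angles by $\varphi_n=\theta(X(t_n))+O(\varepsilon)$ on $[T_0,T_1]$, for a fixed continuous branch of $\theta(X(t))$.

\subsection{Error estimates}
Define
$$\mu=\tau\log(1/\tau)\ \text{ for (\ref{exact})},\qquad\mu=\gamma^{-1/2}\ \text{ for (\ref{hisd}) and (\ref{euler})}.$$

\begin{theorem}\label{thmerr}
Suppose Assumption A holds and $T_c<T<T_r$. For sufficiently small $\varepsilon$, both (\ref{exact}) and (\ref{euler}) satisfy
$$c\mu\leq\max_{t_n\leq T}\|x_n-X(t_n)\|\leq Q\mu.$$
For (\ref{hisd}), the same bounds hold for $\max_{t\leq T}\|x(t)-X(t)\|$.
\end{theorem}
\begin{proof}
By Lemma \ref{lemzzz} it suffices to treat the two schemes. Corollary \ref{correg} covers $t_n\leq T_1$.

\emph{Step 1: approach to $\Sigma$.} Put $d_n=T_c-t_n$. By (\ref{nf}), $R(X(t_n))\asymp d_n$ on $[T_1,T_c]$. We consider indices with $d_n\geq K_0\mu$, where $K_0$ is a large constant. Assume inductively that $\|x_j-X(t_j)\|\leq cd_j$ at the preceding indices, with $c$ so small that $x_j\in U$ and $r_j\asymp d_j$.

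For (\ref{euler}), the first inequality in (\ref{lag}) and the monotonicity of $d_n$ give $\alpha_n\leq Q\varepsilon/d_n^2$ by induction. Put $\sigma_n=\varepsilon/d_n^2$ for this scheme and $\sigma_n=\tau/d_n$ for (\ref{exact}). We have $\nabla^2R=O(1/r)$, $\nabla\psi=O(1/r)$ and $\nabla^2\psi=O(1/r^2)$. Taylor expansion of (\ref{step}) therefore gives
$$\begin{aligned}
\xi_{n+1}&=\xi_n+\tau\big((s,f)(y_n)+R_nD(\xi_n,\psi_n)\big)+O(\tau\sigma_n),\\
\psi_{n+1}&=\psi_n+\tau\big(R_n^{-1}+B(\xi_n,\psi_n)\big)+O(\tau\sigma_n/d_n).
\end{aligned}$$
The exact values at $t_n$ satisfy the same relations. Let $e_n^\xi=(e_n^R,e_n^y)$ and $e_n^\psi$ be the numerical minus the exact values. Then
$$\begin{aligned}
\|e_{n+1}^\xi\|&\leq(1+Q\tau)\|e_n^\xi\|+Q\tau\big(d_n|e_n^\psi|+\sigma_n\big),\\
|e_{n+1}^\psi|&\leq(1+Q\tau)|e_n^\psi|+Q\tau\big(\|e_n^\xi\|/d_n^2+\sigma_n/d_n\big).
\end{aligned}$$
With indices starting at time $T_1$, define $\mathcal E_n=\max_{j\leq n}\|e_j^\xi\|$ and $\mathcal S_n=\varepsilon+\tau\sum_{j<n}\sigma_j$. Since $\tau\sum_{j<n}d_j^{-2}\leq1/d_n$, the second inequality gives $d_n|e_n^\psi|\leq Q(\mathcal E_n+\mathcal S_n)$. Inserting this in the first and applying the discrete Gronwall inequality, we obtain
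\begin{equation}\label{approach}
\|x_n-X(t_n)\|\leq Q\big(\mathcal E_n+d_n|e_n^\psi|\big)\leq Q\mathcal S_n.
\end{equation}
Here $\mathcal S_n\leq Q\tau(1+|\log d_n|)$ for (\ref{exact}), and $\mathcal S_n\leq Q\varepsilon/d_n$ for (\ref{euler}). In both cases $\mathcal S_n\leq Q\mu$, with $Q$ independent of $K_0\geq1$. A large $K_0$ closes the induction. At the last index of this step, $r_n=O(\mu)$.

\emph{Step 2: sliding.} We next show that $r_n=O(\mu)$ persists as long as $y_n$ stays near $y(X([T_c,T]))$, where $s\leq-c$. For (\ref{exact}) and $r_n$ larger than a fixed multiple of $\tau$,
\begin{equation}\label{dec}
R_{n+1}-R_n\leq\tau\big(s(y_n)+Qr_n+Q\tau/r_n\big).
\end{equation}
The right-hand side is at most $-c\tau$ when $K_1\tau\leq r_n\leq1/K_1$ and $K_1$ is large. One step changes $R_n$ by $O(\tau)$, so the claim follows.

For (\ref{euler}), we use $V_n=R_n+r_n(1-\cos\alpha_n)$, which satisfies $V_n\asymp r_n$. The rotation by $-\Delta_n$ in (\ref{W}) decreases the second term by at least $c\eta r_n^2\alpha_n^2$. As a function of $W$, this term has gradient of norm at most $\alpha$ and Hessian $O(1/r)$. For $r_n\geq\mu$ it follows that
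$$\begin{aligned}
V_{n+1}-V_n&\leq\tau\big(s(y_n)+Q(r_n+\varepsilon+\tau/r_n)+Q\alpha_n-c\gamma r_n^2\alpha_n^2\big)\\
&\leq\tau\big(s(y_n)+Qr_n+Q\varepsilon/r_n^2\big).
\end{aligned}$$
This is negative for $K_1\mu\leq r_n\leq1/K_1$, so again $r_n=O(\mu)$.

By (\ref{step}), $y_{n+1}=y_n+\tau f(y_n)+O(\tau\mu)$, and $y(X(t_n))$ satisfies the same relation. The discrete Gronwall inequality gives $e_n^y=O(\mu)$. This justifies the condition on $y_n$ up to time $T$ and proves the upper bound.

\emph{Step 3: lower bounds.} For (\ref{euler}), inequality (\ref{lag}) gives
$$q_{n+1}\geq q_n+\tau(c-2\gamma r_n^2).$$
We sum over $T_c\leq t_n\leq T$ and use $q_n=O(\mu)$ to find $\max r_n\geq c\gamma^{-1/2}$ on this interval. Since $X$ lies in $\Sigma$ there, the lower bound follows.

For (\ref{exact}), we return to Step 1. By (\ref{convex}),
$$\nabla_z^2R=r^{-1}(h+h_{\theta\theta})u_\theta^\perp(u_\theta^\perp)^\top.$$
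Together with $\omega\geq c$, this shows that the Taylor remainder in $R_{n+1}$ is at least $c\tau^2/d_n-Q\tau^2$. For the exact solution the remainder is $O(\tau^2)$, because $\ddot R$ is bounded by (\ref{nf}). Using (\ref{approach}), we get
$$e_{n+1}^R\geq e_n^R+c\tau^2/d_n-Q\tau^2(1+|\log d_n|).$$
Summation gives $e_n^R\geq c\tau\log(1/d_n)-Q\tau$. At the last index of Step 1, $d_n\asymp\mu$, so $e_n^R\geq c\mu$. Since $R$ is a Lipschitz function of $x$, the proof is complete.
\end{proof}

Although the position converges, the directions rotate faster and faster. Put $\mathcal N=1/\tau$ for (\ref{exact}), and $\mathcal N=\sqrt\gamma$ otherwise.

\begin{corollary}\label{corwind}
In the setting of Theorem \ref{thmerr}, $\varphi_n\geq c\mathcal N$ on any bounded range of times $t_n\geq T$ up to which the iterates stay in $U$.
\end{corollary}
\begin{proof}
For (\ref{exact}), inequality (\ref{dec}) gives $r_n\leq Q\tau$ on $[T_c+Q\mu,T]$. By Lemma \ref{lemkey}(a), each step in this interval increases $\varphi_n$ by at least $c$. For (\ref{euler}), summing the second inequality in (\ref{lag}) over $[T_c,T]$ gives $\sum r_n\Delta_n\geq c$. Hence $\sum\Delta_n\geq c/\mu$. In both schemes, every other increment of $\varphi_n$ is at least $-Q\tau$.
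\end{proof}

\section{Numerical analysis beyond the release time}
By a \emph{refinement} we mean a choice of the parameters, continuous in $\nu\in[1,\infty)$, such that $\varepsilon\to0$ as $\nu\to\infty$. Examples are $\tau=1/\nu$ in (\ref{exact}), $\gamma=\nu$ in (\ref{hisd}), and $\tau=1/\nu$ with a fixed direction step $\eta$ in (\ref{euler}). Let $x^\nu(t)$ be the resulting position, interpolated linearly in time for the two schemes.

\begin{theorem}\label{thmcircle}
Suppose Assumptions A and B hold, and let $T=T_r+\delta$ with $\delta>0$ sufficiently small. For every refinement of (\ref{hisd}), (\ref{euler}) or (\ref{exact}), there is a continuous real function $\Theta(\nu)$, defined for large $\nu$, such that
\begin{equation}\label{main}
\lim_{\nu\to\infty}\max_{0\leq t\leq T}\|x^\nu(t)-X_{\Theta(\nu)}(t)\|=0,\qquad\Theta(\nu)\geq c\,\mathcal N(\nu).
\end{equation}
In particular, $x^\nu$ does not converge, and its subsequential limits are exactly the pathways $X_\Theta$, $\Theta\in\mathbb R/2\pi\mathbb Z$.
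\end{theorem}
\begin{proof}
\emph{Step 1: identification of the limits.} Consider either scheme along any sequence of parameters with $\varepsilon\to0$. By Theorem \ref{thmerr} and the boundedness of the speed, the iterates stay in $U$ on $[T_1,T+\tau]$ if $\delta$ is small. A subsequence of the interpolants converges uniformly to a Lipschitz curve $x$, and $x=X$ on $[0,T_r]$.

Measure time from $T_r$. Along $x$ we have $R=O(t)$, and $\dot y=f(y)+O(R)$ by (\ref{step}). Hence $s(y(t))=\kappa t+O(t^2)$. On a time interval starting at $t_j$ where $r_n\geq\underline r>0$, inequality (\ref{lag}) gives
\begin{equation}\label{align}
\alpha_n\leq\pi e^{-c\gamma\underline r(t_n-t_j)}+Q\varepsilon/\underline r^2
\end{equation}
for (\ref{euler}), while $\alpha_n=0$ for (\ref{exact}). Thus $x$ solves (\ref{ideal}) wherever $R>0$. There $\dot R=O(t)$, so $R=O(t^2)$.

It remains to exclude that $x$ stays in $\Sigma$. We sum (\ref{escape}) from the release time, where $\ell_n\to0$, and use $\ell_n\leq R_n$. In the limit,
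$$R(x(t))\geq\int_0^t(s-QR)\,d\sigma\geq\frac\kappa2t^2-Qt^3>0,\qquad0<t\leq\delta.$$
The constants do not depend on the sequence, so $\delta$ can be fixed in advance. By Lemma \ref{lemcircle}, $x=X_\Theta$ for some $\Theta$.

\emph{Step 2: dependence on the parameters.} Let $\mathcal X=\{X_\Theta\}$, and let $\varphi^\nu(t)$ interpolate $\varphi_n$ linearly. Step 1, (\ref{align}) and Corollary \ref{corwind} give
\begin{equation}\label{three}
\mathrm{dist}(x^\nu,\mathcal X)\to0,\qquad\varphi^\nu(T)-\theta(x^\nu(T))\to0\ \ (\mathrm{mod}\ 2\pi),\qquad\varphi^\nu(T)\geq c\mathcal N.
\end{equation}
For (\ref{euler}), these statements are uniform in $\tau\leq1/(4L\gamma)$, since the sequence in Step 1 was arbitrary. By Lemma \ref{lemzzz} they also hold for (\ref{hisd}), with $\varphi^\nu$ defined from $v_k(t)$.

Both $x^\nu$ and the real number $\varphi^\nu(T)$ are continuous in $\nu$ for large $\nu$. For (\ref{hisd}) and (\ref{euler}), this follows from the smoothness of the equations. For (\ref{exact}), it follows from Lemma \ref{lemkey}(a): no iterate lies in $\Sigma$, and the angle increments lie in $(0,\pi)$.

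\emph{Step 3: the phase.} The map $X_\Theta\mapsto e^{i\Theta}$ is continuous on the compact set $\mathcal X$. By the Tietze theorem it extends to a continuous complex function $\Phi$ on $C([0,T];\mathbb R^N)$. For large $\nu$ we have $\Phi(x^\nu)\neq0$, and we let $\Theta(\nu)$ be a continuous argument of this number. The first relation in (\ref{three}) and compactness give the limit in (\ref{main}).

Let $\tilde\theta(\Theta)=\Theta+O(1)$ be the lift in Lemma \ref{lemcircle}. The function $\varphi^\nu(T)-\tilde\theta(\Theta(\nu))$ is continuous, and its distance to $2\pi\mathbb Z$ tends to zero. It is therefore bounded. Hence $\Theta(\nu)=\varphi^\nu(T)+O(1)$, which proves the lower bound in (\ref{main}). By the intermediate value theorem, $\Theta(\nu)$ takes every value modulo $2\pi$ for arbitrarily large $\nu$.
\end{proof}

\begin{remark}\rm
The failure is also seen along typical sequences of step sizes. Consider (\ref{exact}) with $\nu=1/\tau$. For an open arc $J$, the set $O_J=\{\nu:\Theta(\nu)\in J\bmod2\pi\}$ is open and unbounded. Thus $\bigcup_{j\geq j_0}O_J/j$ is open and dense in $(0,\infty)$ for every $j_0$. By the Baire theorem, for a residual set of $\tau_0>0$, the step sizes $\tau_0/j$, $j\in\mathbb N$, already produce the whole circle of limits.
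\end{remark}

\section{Application to solution landscapes}
We now construct energies for which different continuations lead to different saddle points.

\subsection{A quartic example}
In this subsection, subscripts denote components. Let $N\geq3$, and let $c_3,\dots,c_N$ be distinct nonzero numbers of which exactly $k-1$ are negative. Define
\begin{equation}\label{quartic}
E(x)=x_1-\frac12(x_1^2+x_2^2)(x_2+x_1x_3)+\frac12\sum_{j=3}^Nc_j(x_j-1)^2.
\end{equation}
On $\{x_1=x_2=0\}$ we have $H=\mathrm{diag}(0,0,c_3,\dots,c_N)$, so these points are crossings. The entries of $H$ that couple the first two coordinates to the others are $O(x_1^2+x_2^2)$. Up to errors of this order, we can take $a_1,a_2$ to be the first two coordinate vectors, and then
$$z=(x_3x_1-x_2,\ x_1+x_3x_2)+O(x_1^2+x_2^2).$$
On $\Sigma$ we obtain
$$b(x,u)=\big(u_1,u_2,|c_3|(1-x_3),\dots,|c_N|(1-x_N)\big),\qquad w(x,u_\theta)=x_3u_\theta+u_\theta^\perp.$$
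Hence $\omega=1$, $u_*=0$ and $s=x_3$.

Take an initial point off $\Sigma$ and sufficiently close to a point of $\Sigma$ with $x_3<0$. By (\ref{nf}), $\dot R\leq-c$, so the solution is captured nearby. It then slides with $\dot x_3=|c_3|(1-x_3)$ until $x_3=0$. Assumptions A and B hold with $\kappa=|c_3|$.

\subsection{Attaching saddle points to a pathway}
\begin{lemma}\label{lemplant}
Let $Y$ solve (\ref{ideal}) near $t=0$. Suppose that at $Y(0)$ the Hessian has simple spectrum and $(I-P)F\neq0$. In any sufficiently small ball about $Y(0)$, the energy can be smoothly modified in either of the following ways.

(a) Its derivatives up to order two along $Y(t)$, $t\leq0$, are unchanged. The forward continuation stays in the ball and tends to a nondegenerate index-$k$ saddle point.

(b) Its derivatives up to order two along $Y(t)$, $t\geq0$, are unchanged. The backward continuation stays in the ball and tends to a nondegenerate index-$(k+1)$ saddle point $\hat x$, along a segment parallel to $\hat v_{k+1}(\hat x)$.

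In both cases the spectrum is simple along the continuation and at its limit.
\end{lemma}
\begin{proof}
Let $g=\nabla E(Y(0))$ and $g_+=(I-P)g\neq0$. For a symmetric matrix $A$ with simple spectrum, write $P[A]$ for the projection onto its $k$ lowest eigenvectors. We first deform $H(Y(0))$ through such matrices in three stages.
\begin{enumerate}
\item Rotate the range of $I-P$ until the $(k+1)$-th eigenvector is parallel to $g_+$.
\item Rotate the span of $g_+$ and $g$ until this eigenvector is parallel to $g$.
\item Move the eigenvalues, keeping their order, until $\lambda_k<0<\lambda_{k+1}=\Lambda$, where $\Lambda$ is large.
\end{enumerate}
Throughout the deformation,
\begin{equation}\label{mono}
g_+\cdot(I-2P[A])g>0.
\end{equation}
Indeed, $P[A]$ changes only in the second stage. Let $\beta<\pi/2$ be the angle from $g_+$ to $g$. After a rotation by $\beta'\in[0,\beta]$, the reflected vector makes the angle $2\beta'-\beta\in[-\beta,\beta]$ with $g_+$.

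Parametrize the deformation smoothly as $A(\sigma)$, constant for $\sigma\leq1/4$ and for $\sigma\geq1$. Let $\chi$ be a smooth cutoff that equals $1$ for $\sigma\leq0$ and $0$ for $\sigma\geq1/4$. For $\tilde g$ with direction near that of $g$, let $\mathcal O(\tilde g)$ be a rotation that takes the direction of $g$ to that of $\tilde g$. We choose it as a smooth function of the direction, with $\mathcal O(g)=I$. For small $\iota>0$, solve
$$\dot{\tilde Y}=-(I-2P[\tilde H])\tilde g,\qquad\dot{\tilde g}=\tilde H\dot{\tilde Y},\qquad\dot{\tilde e}=\tilde g\cdot\dot{\tilde Y}$$
from $(Y(0),g,E(Y(0)))$, where
$$\tilde H=\chi(t/\iota)H(Y(t))+(1-\chi(t/\iota))\,\mathcal O(\tilde g)A(t/\iota)\mathcal O(\tilde g)^\top.$$
For $t\leq0$, this reproduces $Y$ and the derivatives of $E$ along it. On $[0,\iota]$ we have $\tilde g=g+O(\iota)$ and $\tilde H=A(t/\iota)+O(\iota)$. For $t\geq\iota$, the vector $\tilde g$ is the $(k+1)$-th eigenvector of $\tilde H$. Thus $\dot{\tilde Y}=-\tilde g$, $\dot{\tilde g}=-\Lambda\tilde g$, and $\tilde H$ is constant. The curve ends with a segment of length $\|\tilde g(\iota)\|/\Lambda$, so it stays in the ball if $\Lambda$ is large and then $\iota$ is small.

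By (\ref{mono}), $g_+\cdot\dot{\tilde Y}<0$ along the curve. We can therefore define a smooth function $t(x)$ by $g_+\cdot\tilde Y(t(x))=g_+\cdot x$. Put $\tilde E(x)=\Pi(t(x),x)$, where
$$\Pi(t,x)=\tilde e+\tilde g\cdot(x-\tilde Y)+\tfrac12(x-\tilde Y)^\top\tilde H(x-\tilde Y).$$
The differential equations give $\partial_t\Pi=\frac12(x-\tilde Y)^\top\dot{\tilde H}(x-\tilde Y)$. Hence $\tilde E$ has value $\tilde e$, gradient $\tilde g$ and Hessian $\tilde H$ on the curve. For $t\geq\iota$, $\Pi$ is a single quadratic polynomial. It extends $\tilde E$ beyond the endpoint, which is its nondegenerate index-$k$ critical point.

Finally, replace $E$ by $E+\chi_1(\tilde E-E)$, where $\chi_1$ is supported in the ball and equals $1$ near the closure of $\tilde Y([0,\infty))$. Since $\tilde E-E$ vanishes to second order along $Y(t)$, $t\leq0$, this proves (a). For (b), carry out the same construction backward in time, with final eigenvalues $\lambda_{k+1}=-\Lambda<0<\lambda_{k+2}$.
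\end{proof}

\subsection{Downward searches that do not stabilize}
Given an index-$(k+1)$ saddle point $\hat x$ and a displacement $a>0$, the \emph{downward search} runs the index-$k$ method from $x_0=\hat x+a\hat v_{k+1}(\hat x)$, for a chosen sign of the eigenvector.

\begin{theorem}\label{thmland}
Let $N\geq3$, $1\leq k\leq N-1$ and $m\geq2$. There are $a>0$ and a nonempty open set of energies, in the $C^\infty$ topology on a closed ball, with the following property. Each energy in the set has a nondegenerate index-$(k+1)$ saddle point $\hat x$, a downward search from $\hat x$ with displacement $a$, and distinct nondegenerate index-$k$ saddle points $x_1^*,\dots,x_m^*$. For every refinement of (\ref{hisd}), (\ref{euler}) or (\ref{exact}) and every $j$, this search converges to $x_j^*$ for arbitrarily large values of $\nu$.

More precisely, for large $\nu$, the interval $[1,\nu]$ contains at least $c\,\mathcal N(\nu)$ disjoint subintervals, in each of which all $m$ outcomes occur.
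\end{theorem}
\begin{proof}
Start from (\ref{quartic}), its captured pathway $X$, and $m$ distinct continuations $X_\Theta$. The radius $R$ has negative derivative on the incoming spiral and positive derivative on the outgoing spirals. Two outgoing spirals cannot meet, by uniqueness backward in time. These $m+1$ curves are therefore simple and pairwise disjoint off $\Sigma$.

By (\ref{nf}), each spiral turns infinitely often. On each one we can thus choose a point close to $\Sigma$ with $\theta=\pi$. There the spectrum is simple, $\hat v_{k+1}=\pm a_1$, and $a_1\cdot F$ is close to $-1$. Choose small disjoint balls about these points that avoid $\Sigma$ and meet the spirals only in short arcs through their centers. Apply Lemma \ref{lemplant}(b) on the incoming spiral and Lemma \ref{lemplant}(a) on each outgoing spiral.

The new energy is unchanged near the sliding arc. For small $a$ and the appropriate sign, the point $\hat x+a\hat v_{k+1}(\hat x)$ lies on the incoming pathway, so Assumptions A and B hold for it. After reducing $U$ and $\delta$, there are phases $\Theta_1,\dots,\Theta_m$ such that $X_{\Theta_j}$ continues through regular points to the regular point $x_j^*$. Near this saddle point,
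\begin{equation}\label{local}
(I-2P(x))F(x)=-|H(x_j^*)|(x-x_j^*)+O(\|x-x_j^*\|^2),
\end{equation}
where $|H|=(H^2)^{1/2}$ is positive definite. All these properties persist under small perturbations of $E$, by Lemma \ref{lemopen}, the implicit function theorem, and continuous dependence at regular points. This defines the open set.

Fix an energy in this set and consider one of the two schemes. Suppose that $\varepsilon$ is small and that the numerical pathway is sufficiently close to $X_{\Theta_j}$ on $[0,T]$. For (\ref{euler}), inequality (\ref{align}) shows that at time $T$ the hypotheses of Lemma \ref{lemtrack} hold with $l=k$, and that $\zeta_{k,n_0}\to0$ as $\varepsilon\to0$. By (\ref{regstep}) and the discrete Gronwall inequality, either scheme follows the continuation of $X_{\Theta_j}$ into a small fixed ball about $x_j^*$. In that ball, (\ref{regstep}) and (\ref{local}) give
$$\|x_{n+1}-x_j^*\|\leq(1-c\tau)\|x_n-x_j^*\|.$$
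Thus $\|x_n-x_j^*\|\leq Qe^{-ct_n}$. The argument is uniform in $\tau$, so it applies to (\ref{hisd}) by Lemma \ref{lemzzz}.

By Theorem \ref{thmcircle}, the search therefore converges to $x_j^*$ for every large $\nu$ with $\Theta(\nu)\equiv\Theta_j$ modulo $2\pi$. The continuity of $\Theta(\nu)$ and the bound $\Theta(\nu)\geq c\,\mathcal N(\nu)$ give the stated count.
\end{proof}

\begin{remark}\rm
The open set contains polynomials, since these are dense in $C^\infty$ on a closed ball. If $m$ exceeds the number of index-$k$ searches that an algorithm launches from $\hat x$, then even the set of saddle points returned by these searches cannot become constant under refinement.
\end{remark}

\section{Conclusions}
We have determined the limiting behavior of HiSD and of its two Euler schemes along pathways captured by spiral eigenvalue crossings. While the crossings attract, pathway convergence survives without a spectral gap, at the exact rates $\tau\log(1/\tau)$ and $\gamma^{-1/2}$. After a transversal release it fails. On an open set of energies, the failure changes the saddle point that a downward search returns, and no reduction of the step size removes it when the eigenvectors are exact. The estimate of \cite{ZZZ} remains valid for each fixed $\gamma$, but for these energies the pathway that it approximates has no limit as $\gamma\to\infty$.

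The analysis does not cover crossings at which $\omega$ vanishes, eigenvalues of higher multiplicity, or non-gradient systems. We have also not determined how often Assumptions A and B hold for particular physical energies. The quantities $\omega$ and $s$ involve only the derivatives of $E$ up to order three at a crossing, so they could be monitored during a search to detect the mechanism described here.

\end{document}
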